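# A SHORT PROOF THAT THE MAXIMUM WEIGHTED IRREDUNDANT SET PROBLEM IS POLYNOMIAL ON TWO GRAPH CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz and Severín proved that the *maximum weighted irredundant set* (MWIS) problem is polynomial on $\{\text{claw},\text{bull},P_6,\overline{C_6}\}$-free graphs, and on co-paw-free graphs that exclude two further graphs of order 7. Their proof combines a case analysis carried out in Coq with known algorithms for weighted stable sets. We give a short proof that needs neither. In the first class, an irredundant set has at most three vertices in each component. In the second, once one vertex and its private vertex are fixed, the rest of an optimal solution can be chosen greedily. Both facts give $O(n^4)$ algorithms for graphs of order $n$. We also prove by hand the two characterizations for which Coq was needed.

2020 *Mathematics Subject Classification.* Primary 05C69; Secondary 05C75, 05C85.

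*Key words and phrases.* weighted irredundant set, forbidden induced subgraph, induced matching, polynomial time.

## 1. Introduction

The optimization problems attached to domination parameters are hard in general, so much of their study concerns graph classes on which they become tractable. This note deals with two such classes for the weighted upper irredundance number.

Let $G=(V,E)$ be a simple graph with $n\ge 1$ vertices. We write $u\sim v$ when $u$ and $v$ are adjacent, $N[v]$ for the closed neighborhood of $v$, and $N[S]$ for $\bigcup_{v\in S}N[v]$. A *private vertex* of $v$ in $D\subseteq V$ is an element of $N[v]-N[D-\{v\}]$. The set $D$ is *irredundant* if each of its members has a private vertex. The largest size of an irredundant set is $\mathrm{IR}(G)$, and the largest size of a stable set is $\alpha(G)$.

**MWIS Problem.** For a graph $G$ with positive integer vertex weights $w$, find an irredundant set $D$ that maximizes $\sum_{v\in D}w(v)$.

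A graph is *$X$-free* if it has no induced subgraph isomorphic to a member of $X$. We need the following small graphs.

- The *claw* is $K_{1,3}$, and $P_k$ is the path on $k$ vertices.
- The *bull* is a triangle with pendant edges at two of its vertices.
- The *co-paw* is $P_3$ together with an isolated vertex.
- The *prism* $\overline{C_6}$ consists of two triangles $uvz$ and $u^*v^*z^*$ and the edges $uu^*$, $vv^*$, $zz^*$.
- The graphs $G_1^7$ and $G_2^7$ arise from the prism by adding a vertex $x$ adjacent to $u,v,u^*,v^*$ and not to $z$. The edge $xz^*$ is present in one of them and absent in the other.

(In [7] the last two graphs are given by a drawing, which was not available to us. We reconstructed them from the text, and Remark 4.2 confirms that they are the same two graphs.) Put
$$X_{\rm claw}=\{\text{claw},\text{bull},P_6,\overline{C_6}\},\qquad X_{\rm copaw}=\{\text{co-paw},G_1^7,G_2^7\}.$$

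Katz and Severín [7, Theorem 3.4] showed that the MWIS problem is polynomial on $X_{\rm claw}$-free graphs and on $X_{\rm copaw}$-free graphs. They reduce it to the maximum weighted stable set (MWSS) problem on an auxiliary graph $G'$, show that $G'$ is claw-free or co-paw-free, respectively, and apply algorithms from [9] and [8]. The middle step has too many cases to print, and was verified in Coq as part of a development of about 7000 lines. We know of no other proof. Ours examines the irredundant sets themselves, and its algorithms use only enumeration and connected components.

Several ingredients have precedents. The encoding of irredundant sets as induced matchings of a bipartite graph is taken from Cygan, Pilipczuk and Wojtaszczyk [2, Lemma 3.1]. The bound on $\alpha$ that we use also follows from the structure theorem for $\{\text{claw},\text{bull}\}$-free graphs in [3]; we replace that theorem by a one-paragraph argument. Forbidden subgraph conditions for $\alpha=\mathrm{IR}$ are studied in [5, 6, 10], and we claim no novelty for the instance that appears below. Finally, it is folklore that a connected $P_5$-free bipartite graph has no induced matching of size two. Everything needed for the theorem is proved here.

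Section 2 sets up the encoding, and Section 3 proves the theorem. Section 4, which is not needed for the theorem, gives short proofs of the two characterizations [7, Lemmas 3.2 and 3.3].

## 2. Basic properties of irredundant sets

A *pair* is an ordered pair $(v,v^*)$ of vertices with $v^*\in N[v]$, where $v^*=v$ is allowed. Its weight is $w(v)$. Two pairs $(u,u^*)$ and $(v,v^*)$ are *compatible* if
$$u^*\notin N[v]\quad\text{and}\quad v^*\notin N[u];$$
otherwise they *conflict*. A *system* is a set of pairwise compatible pairs.

**Lemma 2.1.** *The pairs of a system have distinct first entries. A set is irredundant if and only if it is the set of first entries of a system.*

*Proof.* In a system, $v^*$ lies in $N[v]$ but not in the closed neighborhood of the first entry of any other pair. So the first entries are distinct and $v^*$ is a private vertex of $v$. Conversely, choosing a private vertex for each member of an irredundant set gives a system. □

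Thus the MWIS problem asks for a heaviest system. We use two immediate consequences of the definition throughout.

**(A)** Reversing every pair preserves compatibility.

**(B)** Compatible pairs $(u,u^*)$ and $(v,v^*)$ share no vertex, and the only possible edges between them are $uv$ and $u^*v^*$. If $u\sim v$, then $u^*\ne u$ and $u^*uv$ is an induced path.

Let $B$ be the bipartite graph on a left and a right copy of $V$ whose edges are the pairs, with first entries on the left. Two pairs are compatible exactly when they form an induced matching of $B$. For a pair $e=(z,z^*)$, let $B_e$ be the subgraph of $B$ induced by the left vertices outside $N[z^*]$ and the right vertices outside $N[z]$. The edges of $B_e$ are precisely the pairs compatible with $e$.

## 3. Polynomial-time algorithms for the two classes

The theorem rests on one structural fact for each class.

**Lemma 3.1.** *If $G$ is connected and $X_{\rm claw}$-free, then $\mathrm{IR}(G)\le 3$.*

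**Lemma 3.2.** *Let $G$ be $X_{\rm copaw}$-free and let $e$ be a pair. Two edges of $B_e$ are compatible if and only if they lie in different components of $B_e$.*

**Theorem 3.3.** *For any positive weights, the MWIS problem can be solved on $X_{\rm claw}$-free graphs and on $X_{\rm copaw}$-free graphs with $O(n^4)$ operations, counting an addition or comparison of weights as one operation.*

*Proof.* Let $G$ be $X_{\rm claw}$-free. A set is irredundant exactly when its intersection with each component is. By Lemma 3.1, it suffices to test the sets of at most three vertices in each component and keep a heaviest irredundant one from each. There are $O(n^3)$ tests, each of cost $O(n)$.

Let $G$ be $X_{\rm copaw}$-free. By Lemma 3.2, the systems containing a pair $e$ are obtained by adding to $e$ at most one edge from each component of $B_e$. We get a heaviest such system by taking a heaviest edge from each component that has an edge. This costs $O(n^2)$, and we try all of the at most $n^2$ pairs $e$. □

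We prepare the proofs of Lemmas 3.1 and 3.2 with three observations.

**Lemma 3.4.** *In a connected $\{\text{claw},\text{bull}\}$-free graph, every nonempty stable set $S$ is contained in an induced path.*

*Proof.* Let $H$ be a minimal connected induced subgraph containing $S$. Every vertex of $H$ outside $S$ is then a cut vertex of $H$.

Suppose that $H$ has a triangle $xyz$. At most one of its vertices is in $S$, so we may assume that $x$ and $y$ are cut vertices. Choose a neighbor $p$ of $x$ in a component of $H-x$ that avoids $y,z$, and a neighbor $q$ of $y$ in a component of $H-y$ that avoids $x,z$. Since $q$ lies in the component of $H-x$ containing $y$, the vertices $p$ and $q$ are distinct and nonadjacent. Hence $\{x,y,z,p,q\}$ induces a bull, a contradiction.

So $H$ has neither triangles nor claws, and its maximum degree is at most two. It is not a cycle, since a cycle has no cut vertex and would lie inside $S$. Thus $H$ is a path. □

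**Lemma 3.5.** *If $G$ is $\{\text{claw},\text{bull},\overline{C_6}\}$-free and $D$ is irredundant, then $G[D]$ has maximum degree at most one.*

*Proof.* Suppose that $u\in D$ has two neighbors $v,z\in D$, and take private vertices $u^*,v^*,z^*$. Then $v\sim z$, or else $\{u,u^*,v,z\}$ induces a claw. If two of $u^*,v^*,z^*$ are nonadjacent, they form a bull with the triangle $uvz$. Otherwise the six vertices induce a prism. □

**Lemma 3.6.** *If $G$ is $X_{\rm copaw}$-free and $(u,u^*)$, $(v,v^*)$, $(z,z^*)$ are pairwise compatible, then $N[u]\cap N[v]\subseteq N[z]$.*

*Proof.* As $G$ has no co-paw, each vertex outside an induced $P_3$ has a neighbor on it. Suppose that $x\in (N[u]\cap N[v])-N[z]$. If $u\not\sim v$, then $uxv$ is an induced path, so $z$ is adjacent to $u$ or $v$. In any case, $\{u,v,z\}$ spans an edge.

Let $a,b,c$ be $u,v,z$ in any order. If $a\sim b$, then $c^*$ has a neighbor on the induced path $a^*ab$, and this can only be $a^*$. Together with (A), this gives
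$$a\sim b\ \Longrightarrow\ a^*\sim c^*\ \Longrightarrow\ c\sim b .$$
Applying these implications with the letters permuted, one edge in $\{u,v,z\}$ forces both $uvz$ and $u^*v^*z^*$ to be triangles. So the three pairs induce a prism.

Within this prism the only vertices of $N[u]\cap N[v]$ are $u,v,z$, all of which lie in $N[z]$. Hence $x$ is a seventh vertex. The vertex $u^*$ has a neighbor on the induced path $xvz$, so $u^*\sim x$. Likewise $v^*\sim x$. The seven vertices now induce $G_1^7$ or $G_2^7$, a contradiction. □

*Proof of Lemma 3.1.* Induced paths of $G$ have at most five vertices, so $\alpha(G)\le 3$ by Lemma 3.4. Let $D$ be irredundant. By Lemma 3.5, $G[D]$ consists of isolated vertices and disjoint edges. (Already $|D|\le 2\alpha(G)\le 6$, which suffices for polynomial time.)

In each edge of $G[D]$, replace one end by a private vertex of that end. The new vertices are adjacent to none of the retained ones. They are also pairwise nonadjacent: if $u^*\sim z^*$ came from the edges $uv$ and $zr$, then $v\,u\,u^*z^*z\,r$ would be an induced $P_6$. We obtain a stable set of size $|D|$, so $|D|\le 3$. □

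*Proof of Lemma 3.2.* Edges in different components are clearly compatible. Suppose that compatible edges $f,g$ lie in one component, and let $Q$ be a shortest path in $B_e$ from an end of $f$ to an end of $g$. By compatibility, $Q$ has at least two edges. Extend $Q$ by $f$ and $g$. The resulting path is induced, because $Q$ is shortest, $B_e$ is bipartite, and $f,g$ are compatible.

Let $p_1,\dots,p_5$ be its first five vertices, and write $e=(z,z^*)$. The pairs $p_1p_2$, $p_4p_5$ and $e$ are pairwise compatible. By (A) we may assume that $p_2,p_4$ are left vertices. Then $p_3$ is a right vertex of $B_e$, so in $G$ we have $p_3\in (N[p_2]\cap N[p_4])-N[z]$. This contradicts Lemma 3.6. □

This completes the proof of Theorem 3.3.

*Remark* 3.7. Lemmas 3.4 and 3.5 do not involve $P_6$. They give $\mathrm{IR}(G)\le 2\alpha(G)\le k$ for every connected $\{\text{claw},\text{bull},P_k,\overline{C_6}\}$-free graph. So for each fixed $k$, the MWIS problem is also polynomial on the graphs excluding these four.

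*Remark* 3.8. Whether the two classes have bounded cliquewidth is left open in [7, Remark 3.5]. Neither does. Every member of $X_{\rm claw}\cup X_{\rm copaw}$ contains a stable set of size three or a prism. So both classes contain the complements of all graphs of girth at least seven, in particular of the square grids with every edge subdivided once. These subdivided grids have unbounded treewidth and no $K_{2,2}$ subgraph. For graphs with no $K_{2,2}$ subgraph, bounded cliquewidth implies bounded treewidth [4], and complementation at most doubles cliquewidth [1].

## 4. The reduction to the MWSS problem

The graph $G'$ of [7] has the pairs as its vertices, two distinct pairs being adjacent when they conflict. Its stable sets are the systems, so the reduction [7, Theorem 3.1] is Lemma 2.1. The lemmas above also yield the two characterizations proved in [7] with Coq.

**Theorem 4.1.** *Let $G$ be a graph.*

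(i) *$G'$ is claw-free if and only if $G$ is $X_{\rm claw}$-free.*

(ii) *$G'$ is co-paw-free if and only if $G$ is $X_{\rm copaw}$-free.*

*Proof.* We first show that each forbidden subgraph of $G$ produces a claw or a co-paw in $G'$. The pairs $(v,v)$ induce a copy of $G$ in $G'$, which settles the claw and the co-paw themselves. In each row of the table below, the additional pair conflicts with all three pairs of the system, giving a claw.

| Subgraph | System | Additional pair |
|---|---|---|
| bull with triangle $xyz$ and pendant edges $xp$, $yq$ | $(p,p),(q,q),(z,z)$ | $(x,y)$ |
| path $1\,2\,3\,4\,5\,6$ | $(2,1),(3,4),(6,5)$ | $(4,3)$ |
| prism | $(u,u^*),(v,v^*),(z,z^*)$ | $(u,u)$ |

In $G_1^7$ and $G_2^7$, the pair $(u,x)$ conflicts with $(u,u^*)$ and $(v,v^*)$ but not with $(z,z^*)$, giving a co-paw.

Now let $G$ be $X_{\rm copaw}$-free, and suppose that $G'$ has a co-paw with isolated vertex $e$ and path $fhg$. Then $f,h,g$ are edges of $B_e$. Since $h$ conflicts with $f$ and $g$, all three lie in one component. As $f$ and $g$ are compatible, this contradicts Lemma 3.2 and proves (ii).

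Finally, let $G$ be $X_{\rm claw}$-free, and suppose that $(x,x^*)$ conflicts with all three pairs of a system $(u,u^*),(v,v^*),(z,z^*)$. Put $K=\{x,x^*\}$. Each of the three pairs has a vertex in $N[K]$.

The set $N[K]$ contains no stable set $T$ of size three. Otherwise Lemma 3.4, applied to the connected graph $G[T\cup K]$, would make this graph a $P_5$ with $T$ in the odd positions. The two vertices of $K$ would then be nonadjacent.

Choose a vertex of $N[K]$ from each of the three pairs. Two of the chosen vertices are adjacent. By (A) and (B), we may assume that they are $u$ and $v$. Let $t\in\{z,z^*\}$ be the third.

We claim that $t$ has no neighbor in $\{u,u^*,v,v^*\}$. Lemma 3.5 gives $z\not\sim u,v$. If $z^*\sim u^*$, then Lemma 3.5 applied to the reversed system gives $v^*\not\sim u^*,z^*$, so $v^*v\,u\,u^*z^*z$ is an induced $P_6$. Hence $z^*\not\sim u^*$, and likewise $z^*\not\sim v^*$. The claim follows from (B).

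Thus $\{u^*,v,t\}$ and $\{u,v^*,t\}$ are stable, and so $u^*,v^*\notin N[K]$. Apply Lemma 3.4 to the stable set $\{u^*,v,t\}$ in the connected graph induced by $\{u^*,u,v,t\}\cup K$. The resulting induced path has exactly five vertices, with $u^*,v,t$ in the odd positions. The only neighbor of $u^*$ in this graph is $u$, and $u\not\sim t$. So the path is $u^*u\,v\,y\,t$ for some $y\in K$. Then $u$, $v^*$ and $y$ are three pairwise nonadjacent neighbors of $v$. This claw is a contradiction, which proves (i). □

*Remark* 4.2. Let $F$ be either of our two graphs of order 7. It has no stable set of size three, and hence no co-paw, whereas $F'$ has a co-paw by Theorem 4.1. According to [7, Lemma 3.3], such a graph contains one of the two graphs of order 7 drawn in [7], so it equals that graph. Our two graphs have different numbers of edges, so they are the two drawn there, up to the order of the indices. This matching of names is the only use we make of a result of [7].
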